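\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\allowdisplaybreaks

\begin{document}

\title{Smooth locally stationary approximations for non-linear L\'evy-driven state space models without contraction}
\author{Claude}
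\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct locally stationary approximations without a contraction condition. The models are time-varying non-linear state space equations in companion form, of any dimension and order. Their drift is smooth with bounded spatial derivatives and is dissipative only at large distances, so it may be multistable or chaotic. Each component of the additive L\'evy noise contains an independent Brownian motion run by a strictly increasing clock, as the usual two-sided noises of infinite activity do. Let $k\in\N$ and $1\le p<\infty$, and let the noise have $kp$ moments. We realize the laws of all frozen and all sufficiently slowly varying processes by one causal functional of a Poisson process. It has exponentially decaying dependence and $k-1$ Lipschitz derivatives in $L^p$ with respect to the parameters. This yields a stationary approximation at rate $1/N$, derivative processes, and an expansion with remainder $N^{-k}$. The proof rearranges the noise so that the solution map over a long interval contracts in $L^p$. For every $p>1$ there is a scalar double-well model in which no non-anticipating coupling gives such an approximation. The conclusion can also fail for compound Poisson noise and for degenerate state-dependent noise.
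\end{abstract}

\section{Introduction}
\label{sec1}
L\'evy-driven state space models are a standard description of continuous-time series with jumps and heavy tails. When their coefficients change slowly, inference rests on the idea of local stationarity, which goes back to Dahlhaus \cite{D1997}. For non-linear series in discrete time this idea is usually expressed by a coupling with a family of stationary processes \cite{DS2006,V2012,ZW2009}. Dahlhaus, Richter and Wu \cite{DRW2019} built a general asymptotic theory and a differential calculus on such couplings.

In continuous time, diffusion models were studied in \cite{KL2012} and linear L\'evy-driven models in \cite{BSS2021}. The general theory is due to Stelzer and Str\"oh \cite{SS2021}. They require a sequence of processes $Y_N$ to be coupled with stationary processes $\tilde Y_u$ in such a way that
\begin{gather}\label{LS}\tag{LS}
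\lVert\tilde Y_u(t)-\tilde Y_v(t)\rVert_p\le c|u-v|\quad\text{and}\quad\lVert Y_N(t)-\tilde Y_t(Nt)\rVert_p\le c/N .
\end{gather}
Together with weak dependence, this gives laws of large numbers, central limit theorems and the asymptotics of $M$-estimators \cite{SS2021,S2021}.

The reach of these theories depends on which models admit such a coupling. The usual verification drives all processes by the same noise and uses that the dynamics contracts distances. This is done for stable linear models in \cite{SS2021}, and under contraction conditions for non-linear recursions in \cite{BDW2020,DRW2019}. Such conditions are ill-suited to several stable states, self-sustained oscillations and chaos, which are among the main reasons for using a non-linear model. For Markov chains, Truquet \cite{T2019,T2020} avoids them by approximating and differentiating finite-dimensional distributions in norms of total variation type. However, a coupling that fails with probability $|u-v|$ only gives the order $|u-v|^{1/p}$ in $L^p$.

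Both difficulties are real. In a scalar double-well model, the common-noise coupling violates \eqref{LS} for $p=2$, and so does every non-anticipating coupling (Proposition \ref{prop:adapted}). There is also a uniformly ergodic family with smooth transition densities for which no coupling at all satisfies \eqref{LS} for any $p>1$ (Proposition \ref{prop:circle}).

In the present work we show that contraction can nevertheless be dispensed with. We consider
\begin{gather}\label{eq:intro}
Y_N(t)=B(t)'X(Nt),\qquad dX(t)=b\big(\tfrac tN,X(t)\big)dt+\mathbf e\,C\big(\tfrac tN\big)L(dt),
\end{gather}
where the drift $b$ has companion form and the matrix $\mathbf e$ feeds the noise into the last block of the state. This covers equations with noise in all coordinates, kinetic Langevin equations and non-linear CARMA models. We assume that $b$ is smooth with bounded spatial derivatives and dissipative at large distances, that $C$ is invertible, and that $L$ contains Brownian motions run by strictly increasing clocks. If $L$ has $kp$ moments, Theorem \ref{thm:main} and Corollary \ref{cor:main} provide, for all large $N$, versions of $Y_N$ with
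\begin{gather}\label{eq:expansion}
\Big\lVert Y_N(t)-\sum_{i+j<k}\frac{(t-u)^i}{i!\,j!\,N^j}\,\tilde Y^{(i,j)}_u(Nt)\Big\rVert_p\le c\Big(|t-u|+\frac1N\Big)^k .
\end{gather}
The stationary processes $\tilde Y_u^{(i,j)}$ do not depend on $N$. They are causal functionals of one Poisson process and have exponentially decaying dependence. The case $k=1$ gives \eqref{LS} under $p$ moments. The case $k=2$, $p>1$ gives the assumptions of the differential calculus of \cite{DRW2019}.

The main step is Theorem \ref{thm:block}. It states that, in law, each of these models is generated by smooth random maps that contract in $L^p$. To obtain them we reverse the order of simulation on a long time interval. The terminal state is drawn first. Its law has almost forgotten the initial state, and it can be drawn so that its value has almost forgotten it too. The noise leading there is drawn afterwards from its conditional law.

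The closest results on the probabilistic side concern contraction in Wasserstein distance. For diffusions that are dissipative at large distances, the order $p=1$ is treated by Eberle \cite{E2016}, and estimates of H\"older type for $p>1$ are given in \cite{LW2016}. Contraction for $p>1$ is proved at high diffusivity in \cite{M2023}, under criteria for the common-noise coupling in \cite{M2026}, and for a class of gradient diffusions at any temperature in \cite{U2026}. These results couple two laws at one time. Here we need entire paths for all initial states and parameters at once, depending smoothly on both. Our tools are the triangular rearrangement of Rosenblatt \cite{R1952} and Knothe \cite{K1957}, Dobrushin's contraction argument, and backward iteration of random maps \cite{DF1999,WS2004}.

Section \ref{sec2} introduces the model. Section \ref{sec3} states the main results and derives them from the existence of contracting maps, which is proved in Section \ref{sec4}. Section \ref{sec5} contains examples and three counterexamples.

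\subsection{Notation}
We write $|\cdot|$ for Euclidean and operator norms, $A'$ for the transpose, $\mathbf 1_m$ for the identity matrix and $\norm{\cdot}_p$ for the norm of $L^p(\Omega,\mathcal F,P)$. For a path $w$ we put $|w|_T=\sup_{0\le t\le T}|w(t)|$. The $j$th derivative in $x$ is $D_x^j$, and $d_{TV}\in[0,1]$ is the total variation distance. The class $C_b^{k-1,1}(\Theta,L^p)$ consists of the maps $\Theta\to L^p$ whose derivatives of orders $0,\ldots,k-1$ exist and are bounded and Lipschitz. The positive constants $c$ and $\lambda$ may change from line to line.

\section{Locally stationary approximations and non-linear state space models}
\label{sec2}

\subsection{Locally stationary approximations and weak dependence}

\begin{Definition}[{\cite[Definition 2.1]{SS2021}}]
A family $(\tilde Y_u)_{u>0}$ of stationary ergodic processes that is bounded in $L^p$ is a locally stationary approximation of the sequence $Y_N$ for $p$ if \eqref{LS} holds with one constant $c$ for all admissible $t,u,v,N$.
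\end{Definition}

The coefficient $\theta(s)$ of a stationary process $Y$ is the supremum of $|Cov(F,g(Y(0)))|$, where $g$ is bounded and $1$-Lipschitz and $F$ is a function of finitely many $Y(t)$, $t\le-s$, with $|F|\le1$. The process is $\theta$-weakly dependent if $\theta(s)\to0$.

\subsection{Time-varying non-linear L\'evy-driven state space models}
Let $m,q\in\N$ and $d=mq$, and write $x\in\R^d$ as $(x_1,\ldots,x_q)$ with $x_i\in\R^m$. For $f:\R\times\R^d\to\R^m$ put
\begin{gather*}
b(u,x)=(x_2,\ldots,x_q,f(u,x)),\qquad \mathbf e=(0,\ldots,0,\mathbf 1_m)'\in\R^{d\times m}.
\end{gather*}
For $q=1$ this means $b=f$ and $\mathbf e=\mathbf 1_m$. Let $B:\R\to\R^d$ and $C:\R\to\R^{m\times m}$, and let $L$ be an $m$-dimensional L\'evy process. For a parameter $\vt=(u,\eps)$, consisting of a position and a speed, we consider
\begin{gather}\label{eq:sde}
dX(t)=b(u+\eps t,X(t))dt+\mathbf e\,C(u+\eps t)L(dt).
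\end{gather}
A \emph{global solution} is a c\`adl\`ag Markov process indexed by $\R$ that has the transition function of \eqref{eq:sde} and is bounded in $L^1$. The process $Y_N$ in \eqref{eq:intro} is formed from a global solution for $\vt=(0,1/N)$. The \emph{frozen process} at $u$ is $B(u)'X$, where $X$ is a global solution for $\vt=(u,0)$.

\begin{Assumption}\label{ass}
Let $k\in\N$, $1\le p<\infty$ and $\bar p=kp$.
\begin{enumerate}[label={(A\arabic*)}]
\item The functions $f,B,C$ are of class $C^{k+1}$. The functions $f(\cdot,0)$, $D_xf$, $B$, $C$ and $dC/du$ are bounded together with their derivatives up to order $k$. The inverse $C(u)^{-1}$ exists and is bounded.
\item There are $K,\kappa>0$ and symmetric matrices $Q_u$ with eigenvalues in $[1/K,K]$ such that
\begin{gather*}
(x-y)'Q_u\big(b(u,x)-b(u,y)\big)\le K-\kappa|x-y|^2\quad\text{for all }u,x,y.
\end{gather*}
\item We have $E|L(1)|^{\bar p}<\infty$, and $L$ has the law of $\big(W_i(S_i(t))+L^0_i(t)\big)_{i\le m}$. Here $(S,L^0)$ is a $2m$-dimensional L\'evy process, each $S_i$ is strictly increasing, and $W$ is an independent standard Brownian motion in $\R^m$.
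\end{enumerate}
\end{Assumption}

Given (A1), condition (A2) places no restriction on pairs $x,y$ within any fixed distance. The clocks $S_i$ in (A3) may coincide, and they need not be independent of $L^0$. Examples are given in Section \ref{sec5-1}.

\section{Existence and smoothness of locally stationary approximations}
\label{sec3}

\subsection{Main results}
Let $\Pi$ be a Poisson process on $\R$ of rate one with independent uniform marks. We write $\Pi_t=\{(s-t,v):(s,v)\in\Pi,\ s\le t\}$ for its past as seen from time $t$. The process $\Pi^{[s]}$ is obtained by replacing the part of $\Pi$ in $(-\infty,-s]$ by an independent copy.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There are $\eps_0>0$ and a measurable $\R^d$-valued function $G$ such that, with $\Theta=\R\times(-\eps_0,\eps_0)$, the following holds.
\begin{enumerate}[label={(\alph*)}]
\item For every $(u,\eps)\in\Theta$, the process $t\mapsto G(u+\eps t,\eps,\Pi_t)$ is a global solution of \eqref{eq:sde}. Every global solution has the same law.
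\item The map $\vt\mapsto G(\vt,\Pi_0)$ belongs to $C_b^{k-1,1}(\Theta,L^p)$.
\item For $0\le j<k$ and $s\ge0$,
\begin{gather*}
\sup_{\vt\in\Theta}\big\lVert D^j_\vt G(\vt,\Pi_0)-D^j_\vt G(\vt,\Pi^{[s]}_0)\big\rVert_p\le ce^{-\lambda s}.
\end{gather*}
\end{enumerate}
\end{Theorem}

For $N>1/\eps_0$ and $i+j<k$ we put
\begin{gather*}
Y_N(t)=B(t)'G\big(t,\tfrac1N,\Pi_{Nt}\big),\qquad \tilde Y^{(i,j)}_u(t)=\partial_u^i\partial_\eps^j\big[B(u)'G(u,\eps,\Pi_t)\big]_{\eps=0},\qquad\tilde Y_u=\tilde Y^{(0,0)}_u .
\end{gather*}
By part (a), $Y_N$ has the law prescribed by \eqref{eq:intro}, and $\tilde Y_u$ is the frozen process. The distribution of an estimator depends only on the law of $Y_N$, so inference loses nothing by the choice of these versions.

\begin{Corollary}\label{cor:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[label={(\alph*)}]
\item The family $\tilde Y_u$ is a locally stationary approximation of $(Y_N)_{N>1/\eps_0}$ for $p$.
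\item The expansion \eqref{eq:expansion} holds uniformly in $t,u\in\R$ and $N>1/\eps_0$.
\item Each $\tilde Y_u^{(i,j)}$ is stationary and mixing, and satisfies $\theta(s)\le ce^{-\lambda s}$ uniformly in $u$.
\item If $p>1$, then for each $t$ the map $u\mapsto\tilde Y_u(t)$ is almost surely of class $C^{k-1}$, and $\sup_{0\le u\le1}|\partial_u^i\tilde Y_u(t)|\in L^p$ for $i<k$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
By parts (a) and (c), the local laws of large numbers of \cite{SS2021} apply to $Y_N$. If $p>2$, the centered processes meet the moment and dependence conditions of the central limit theorem there.

Now let $p>1$ and regard the restrictions of $\Pi$ to the intervals $(i-1,i]$ as i.i.d.\ innovations. Replacing one innovation changes $D^j_\vt G$ by at most twice the bound of Theorem \ref{thm:main}(c). Hence the array $Y_N(i/N)$ satisfies conditions (S1), (S2), (M1) and (M2) of \cite[Assumptions 2.1 and 2.3]{DRW2019} with H\"older exponent one. If $k\ge2$, it also satisfies (S3) and (M3), which concern the derivative process. For $p\ge2$ the invariance principle and the local central limit theorem of that paper therefore hold, and for $k\ge2$ so does its stochastic bias expansion.
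\end{Remark}

These results follow from a statement about a single time interval.

\begin{Theorem}\label{thm:block}
Let Assumption \ref{ass} hold. There are $T,\eps_0>0$ and a measurable random field $\X(t,\vt,x)$ on $[0,T]\times\Theta\times\R^d$, which is c\`adl\`ag in $t$ and of class $C^k$ in $(\vt,x)$, such that for all $(\vt,x)$:
\begin{enumerate}[label={(\alph*)}]
\item $\X(\cdot,\vt,x)$ has the law of the solution of \eqref{eq:sde} with $X(0)=x$,
\item $\big\lVert\sup_{t\le T}|D_\vt^iD_x^j\X(t,\vt,x)|\big\rVert_{\bar p/(i+j)}\le c(1+|x|)^i$ for $1\le i+j\le k$,
\item $\norm{D_x\X(T,\vt,x)}_{\bar p}\le\frac12$.
\end{enumerate}
\end{Theorem}

\subsection{From contracting maps to stationary approximations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We concatenate independent copies of $\X$ along a stationary random grid. Let $c_0\ge1$ be a constant for Theorem \ref{thm:block}(b), and choose $j_0\in\N$ with $2c_0\le(3/2)^{j_0}$. Call a point $s$ of $\Pi$ an \emph{anchor} if $\Pi$ has no point in $[s-j_0T,s)$. From the mark of each anchor we generate a sequence of independent copies of $\X$. If $s<\bar s$ are consecutive anchors, the times $s+jT<\bar s$, $j\ge0$, are grid points, and $s+jT$ receives the $j$th copy. Grid intervals have length at most $T$, and each shorter one is preceded by at least $j_0$ intervals of length $T$.

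Let $0\ge t_0>t_1>\ldots$ be the non-positive grid points and $\X_0,\X_1,\ldots$ their fields. They are functions of $\Pi_0$, and $|t_n|\le(n+1)T$. With $t_{-1}=0$ put
\begin{gather*}
F_n(\vt,x)=\X_n\big(t_{n-1}-t_n,(u+\eps t_n,\eps),x\big).
\end{gather*}
We argue conditionally on the positions of the points of $\Pi$, so that the $F_n$ are independent. No constant will depend on these positions. We have $\norm{F_n(\vt,0)}_{\bar p}\le c$ and $\norm{D_xF_n(\vt,x)}_{\bar p}\le a_n$, where $a_n=1/2$ for an interval of length $T$ and $a_n=c_0$ otherwise. Therefore
\begin{gather}\label{eq:product}
a_n\cdots a_{n+j-1}\le2^{-j}(2c_0)^{2+j/j_0}\le c(3/4)^j .
\end{gather}
For $\bar n\in\N$ define $X_{\bar n+1}=0$ and $X_n=F_n(\vt,X_{n+1})$ for $n\le\bar n$, and set $G_{\bar n}=X_0$. Conditioning on the argument of $F_n$ and using \eqref{eq:product}, we get
\begin{gather}\label{eq:cauchy}
\norm{X_n}_{\bar p}\le c,\qquad\norm{G_{\bar n+1}-G_{\bar n}}_{\bar p}\le c(3/4)^{\bar n}.
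\end{gather}
Let $G=\lim G_{\bar n}$ where the limit exists and $G=0$ elsewhere. For each $\vt$ the limit exists almost surely and in $L^{\bar p}$.

(a) Put $X(t)=G(u+\eps t,\eps,\Pi_t)$. Almost surely the limit exists at all grid points, and then at all times by the continuity of $\X$ in $x$. On a grid interval that starts at $t_*$ and carries the field $\X_*$ we have
\begin{gather*}
X(t)=\X_*\big(t-t_*,(u+\eps t_*,\eps),X(t_*)\big).
\end{gather*}
Given the positions, $\X_*$ is independent of the path up to $t_*$. By Theorem \ref{thm:block}(a) and \eqref{eq:cauchy}, $X$ is a global solution, conditionally and hence unconditionally.

For uniqueness, take the laws at time $s$ of two global solutions and evolve them with the same independent copies of $\X$ along the grid $s,s+T,\ldots$. This couples the two laws at time $t>s$ with $L^1$-distance at most $c2^{-(t-s)/T}$. Letting $s\to-\infty$ shows that the marginals agree. By the Markov property the laws agree.

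(b) We show by induction on $j=1,\ldots,k$ that, uniformly in $\bar n$ and $\vt$,
\begin{gather}\label{eq:derivatives}
\lVert D_\vt^jX_n\rVert_{\bar p/j}\le c(1+n)^j .
\end{gather}
By the chain rule, $D^j_\vt X_n=D_xF_n\,D_\vt^jX_{n+1}+R_n$, where $|R_n|$ is bounded by a finite sum of terms
\begin{gather*}
\big|(D_\vt^iD_x^lF_n)(\vt,X_{n+1})\big|\,|D_\vt^{j_1}X_{n+1}|\cdots|D_\vt^{j_l}X_{n+1}|,\qquad i+j_1+\ldots+j_l=j,\quad1\le j_1,\ldots,j_l<j .
\end{gather*}
Since $i+l\le j$ and $|t_n|\le(n+1)T$, the first factor has $L^{\bar p/j}$-norm at most $c(1+n)^i(1+|X_{n+1}|)^i$ given $F_{n+1},F_{n+2},\ldots$. H\"older's inequality, \eqref{eq:cauchy} and the induction hypothesis give $\norm{R_n}_{\bar p/j}\le c(1+n)^j$. Iterating with \eqref{eq:product} bounds the left side of \eqref{eq:derivatives} by $c\sum_{i\ge0}(3/4)^i(1+n+i)^j$, which proves the claim.

By Taylor's formula, the $G_{\bar n}$ thus form a bounded subset of $C_b^{k-1,1}(\Theta,L^p)$. On such a set the Landau--Kolmogorov inequality
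\begin{gather}\label{eq:landau}
\sup_\Theta\lVert D^jF\rVert_p\le c\Big(\sup_\Theta\norm F_p\Big)^{1-j/k},\qquad j<k,
\end{gather}
holds. Indeed, bounding the Taylor polynomial on a square in $\Theta$ of small side $z$ gives $\lVert D^jF\rVert_p\le cz^{-j}(\sup\norm F_p+z^k)$, and one optimizes over $z$. By \eqref{eq:cauchy} and \eqref{eq:landau}, $D_\vt^jG_{\bar n}$ converges in $L^p$ for $j<k$, uniformly in $\vt$ and at a geometric rate. The bounds and Lipschitz constants pass to the limit.

(c) The interval $(-s+j_0T,-s/2]$ contains an anchor with probability at least $1-ce^{-\lambda s}$. To see this, split it into pieces of length $j_0T+1$. Independently and with a fixed positive probability, each piece is empty on its initial part of length $j_0T$ and non-empty afterwards.

Such an anchor and all later ones are common to $\Pi$ and $\Pi^{[s]}$. So the two constructions share their last $s/(2T)$ or more maps. Given both sets of positions, these maps are independent of the two states at the anchor, which are bounded in $L^p$. By \eqref{eq:product}, the conditional $L^p$-distance at time $0$ is at most $c(3/4)^{s/(2T)}$. If there is no such anchor, it is at most $c$. This proves (c) for $j=0$, and \eqref{eq:landau} gives the other cases.
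\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The map $\vt\mapsto B(u)'G(\vt,\Pi_t)$ lies in $C_b^{k-1,1}(\Theta,L^p)$ with bounds independent of $t$. Its Lipschitz property gives \eqref{LS}, and Taylor's formula at $(u,0)$ gives \eqref{eq:expansion}. The processes $\tilde Y_u^{(i,j)}$ are factors of $\Pi$, hence stationary and mixing. Since $\Pi_0^{[s]}$ has the law of $\Pi_0$ and is independent of $\Pi_{-s}$, Theorem \ref{thm:main}(c) bounds $\theta(s)$.

For (d), apply $\sup_{[0,1]}|g|^p\le\int_0^1(|g|^p+p|g|^{p-1}|\partial_ug|)du$ to $g=\partial_u^i(G_{\bar n+1}-G_{\bar n})$ at $\eps=0$. Here $\norm g_p$ decays geometrically and $\norm{\partial_ug}_p$ is bounded. By H\"older's inequality, the $C^{k-1}[0,1]$-norms of $G_{\bar n+1}-G_{\bar n}$ are summable in $L^p$. The same holds on every unit interval.
\end{proof}

\section{Construction of the contracting maps}
\label{sec4}
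Assumption \ref{ass} is in force throughout this section, and $|\eps|\le1$. We choose, in this order, a step length $h$, a variance $\delta$, a truncation level $r$, a number $n$ of steps, and $\eps_0$.

\subsection{Preliminaries}
For a c\`adl\`ag path $w$ with $w(0)=0$, let $\Phi_t(\vt,x,w)$ solve \eqref{eq:sde} from $x$ with $w$ in place of $L$. The integral $\int C(u+\eps t)\,dw(t)$ is defined by integration by parts. Let $\varphi$ be a c\`adl\`ag matrix function with $\varphi(0)=0$, and let $\zeta$ be a vector. By (A1), the derivatives of $b$ that involve $x$ are bounded, and those in $u$ alone grow at most linearly in $x$. Differentiating the equation and applying Gronwall's lemma shows that $\Phi_t(\vt,x,w+\varphi\zeta)$ and its derivative in $(x,\zeta)$ are of class $C^k$, and that
\begin{gather}\label{eq:flow}
|D_\vt^iD_{x,\zeta}^j\Phi_t(\vt,x,w+\varphi\zeta)|\le c\,(1+|x|+|\zeta|+|w|_T)^i
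\end{gather}
for $t\le T$, $i\le k$ and $1\le i+j\le k+1$. Apart from the model, $c$ depends only on $T$, the dimension of $\zeta$ and a bound for $|\varphi|_T$.

\begin{Lemma}\label{lem:diss}
There are $c_1\ge1$ and $\lambda_1,\eps_1>0$ with the following property. Let $|\eps|T\le\eps_1$, and let $\Delta$ be the difference of two solutions whose driving paths differ by a path $v$ of finite variation. Then, for $0\le s\le t\le T$,
\begin{gather*}
|\Delta(t)|\le c_1\Big(1+e^{-\lambda_1(t-s)}|\Delta(s)|+\int_{(s,t]}e^{-\lambda_1(t-z)}|dv|(z)\Big).
\end{gather*}
\end{Lemma}
\begin{proof}
The map $b(u+\eps t,\cdot)-b(u,\cdot)$ has Lipschitz constant at most $c\eps_1$. For small $\eps_1$, the inequality in (A2) therefore holds for $b(u+\eps t,\cdot)$ with the fixed matrix $Q_u$ and with $\kappa/2$. The path $\Delta$ has finite variation, and $V=(1+\Delta'Q_u\Delta)^{1/2}$ is a smooth Lipschitz function of it. Hence
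\begin{gather*}
dV\le V^{-1}\big(K-\tfrac\kappa2|\Delta|^2\big)dt+c|dv|\le(c-\lambda_1V)dt+c|dv|
\end{gather*}
with $\lambda_1=\kappa/(2K)$. Integration gives the claim.
\end{proof}

Next we show that $d$ degrees of freedom of the noise control the state at the end of a short step. For $h<1/q$, consider the disjoint intervals $I_j=(jh/q-h^2,jh/q]$, $j=1,\ldots,q$. A \emph{profile} is an $\R^{m\times d}$-valued function $\varphi=\sqrt\delta\,(\varphi^1,\ldots,\varphi^q)$, where $\varphi^j$ is a diagonal matrix of distribution functions of probability measures on $I_j$. Put
\begin{gather*}
\Psi(\vt,x,\zeta)=\Phi_h(\vt,x,w+\varphi\zeta),\qquad\zeta\in\R^d .
\end{gather*}

\begin{Lemma}\label{lem:step}
There is $h>0$ such that $|D_x\Phi_h|\le2$ and the following holds for every $\delta>0$. The map $\zeta\mapsto\Psi(\vt,x,\zeta)$ is a diffeomorphism of $\R^d$, and $|(D_\zeta\Psi)^{-1}|$ is bounded uniformly in $\vt,x,\zeta,w$ and the profile.
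\end{Lemma}
\begin{proof}
The first claim holds for small $h$ because $D_xb$ is bounded. Let $J(s)$ be the transition matrix from $s$ to $h$ of the linearized equation. The $j$th block column of $D_\zeta\Psi$ is
\begin{gather*}
\sqrt\delta\int_{I_j}J(s)\,\mathbf e\,C(u+\eps s)\,d\varphi^j(s).
\end{gather*}
Write $D_xb=\mathsf S+\mathbf eD_xf$, where $\mathsf S$ is the block shift, and let $\mathsf D=\operatorname{diag}(h^{q-1},\ldots,h,1)\otimes\mathbf 1_m$. Then $\mathsf D\mathbf e=\mathbf e$ and $h\mathsf D^{-1}(D_xb)\mathsf D=\mathsf S+O(h)$. It follows that $\mathsf D^{-1}J(s)\mathbf e=e^{(1-s/h)\mathsf S}\mathbf e+O(h)$. Since $s/h=j/q+O(h)$ on $I_j$,
\begin{gather*}
\delta^{-1/2}\mathsf D^{-1}D_\zeta\Psi=\mathsf V\otimes C(u)+O(h),\qquad\mathsf V_{ij}=\frac{(1-j/q)^{q-i}}{(q-i)!},
\end{gather*}
uniformly in all variables. Up to row operations $\mathsf V$ is a Vandermonde matrix with distinct nodes, so it is invertible. Put $M=\sqrt\delta\,\mathsf D(\mathsf V\otimes C(u))$. For small $h$ we get $|M^{-1}D_\zeta\Psi-\mathbf 1_d|\le1/2$. Thus $M^{-1}\Psi$ differs from the identity by a contraction, and the claims follow.
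\end{proof}

We fix this $h$ and put $\beta=2^{-4\bar p-1}$. Since the clocks are strictly increasing, we can fix $\delta>0$ such that, with probability at least $1-\beta/2$, every $S_i$ increases by at least $\delta$ over every $I_j$.

Let $\gamma$ be the standard normal law on $\R^d$. We compare steps from two states $a$ and $z$. Define $H=H(\vt,a,z,\eta)$ and $\Lambda=\Lambda(\vt,a,z,\eta)$ by
\begin{gather}\label{eq:H}
\Psi(\vt,z,H)=\Psi(\vt,a,\eta),\qquad\Lambda=e^{(|\eta|^2-|H|^2)/2}\,\frac{|\det D_\zeta\Psi(\vt,a,\eta)|}{|\det D_\zeta\Psi(\vt,z,H)|}.
\end{gather}
The quotient equals $|\det D_\eta H|$. So $H$ has law $\gamma$ exactly when $\eta$ has $\gamma$-density $\Lambda$. For $z=a$ we have $H=\eta$ and $\Lambda=1$. Lemma \ref{lem:step} gives $|H-\eta|\le c_2|z-a|$ for some $c_2$. By \eqref{eq:flow} and implicit differentiation, for $|z-a|\le R$ and $1\le i+j\le k$,
\begin{gather}
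|D_\vt^iD^j_{a,z,\eta}H|+|D_\vt^iD^j_{a,z,\eta}\log\Lambda|\le c_R(1+|\eta|)(1+|a|+|\eta|+|w|_h)^i,\label{eq:Hder}\\
|\log\Lambda|\le c_R|z-a|(1+|\eta|).\label{eq:Lambda}
\end{gather}
The second bound follows by integrating the first one in $z$.

Let $\mathcal C_r=[-r,r]^d$. We fix $r>2c_1c_2$ with $\gamma(\mathcal C_r)\ge1-\beta/2$ and write $\gamma_r=\gamma(\,\cdot\mid\mathcal C_r)$.

\begin{Lemma}\label{lem:tv}
Let $P_z$ be the image of $\gamma_r$ under $\Psi(\vt,z,\cdot)$. There are $c>0$ and $\alpha\in(0,1)$, independent of $\vt$, $w$ and the profile, such that $d_{TV}(P_z,P_a)\le c|z-a|$ for all $z,a$, and $d_{TV}(P_z,P_a)\le1-\alpha$ if $|z-a|\le2c_1$.
\end{Lemma}
\begin{proof}
It suffices to consider $|z-a|\le2c_1$. Under the inverse of $\Psi(\vt,a,\cdot)$, the two laws become those with $\gamma$-densities $\Lambda1_{\mathcal C_r}(H)/\gamma(\mathcal C_r)$ and $1_{\mathcal C_r}(\eta)/\gamma(\mathcal C_r)$. By \eqref{eq:Lambda}, their common mass is at least
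\begin{gather*}
e^{-c|z-a|}\,\gamma\big(\mathcal C_{r-c_2|z-a|}\big)/\gamma(\mathcal C_r).
\end{gather*}
This is bounded away from zero and is at least $1-c|z-a|$.
\end{proof}

\subsection{Triangular rearrangements}
Let $\pi$ be a finite product of laws on $\R$, each of which is standard normal or standard normal conditioned on $[-r,r]$. Denote their Lebesgue densities by $\pi_i$. Let $g(s,\cdot)$ be positive probability densities with respect to $\pi$, indexed by $s$ in an open subset of a Euclidean space. Under $g(s,\cdot)\pi$, let $F_i(s,y_1,\ldots,y_i)$ be the conditional distribution function of the $i$th coordinate given the preceding ones.

For $U$ in the open unit cube, the rearrangement $\mathsf T(s,U)$ of \cite{K1957,R1952} is defined successively by $F_i(s,\mathsf T_1,\ldots,\mathsf T_i)=U_i$. If $U$ is uniform, then $\mathsf T(s,U)$ has law $g(s,\cdot)\pi$. The first $i$ coordinates of $\mathsf T$ are the rearrangement of the corresponding marginal density.

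\begin{Lemma}\label{lem:KR}
Suppose that $g$ is of class $C^k$ in $(s,y)$, and that $1/g$ and all derivatives of $g$ of orders $0,\ldots,k$ are bounded by $e^{A(1+|y|)}$. Then $s\mapsto\mathsf T(s,U)$ is of class $C^k$, and
\begin{gather*}
|D_s^j\mathsf T(s,U)|\le e^{\bar A(1+|\mathsf T(s,U)|)},\qquad1\le j\le k,
\end{gather*}
where $\bar A$ depends only on $A$, $k$, $r$ and the dimensions.
\end{Lemma}
\begin{proof}
Call a function of $s,y_1,\ldots,y_i$ tame if it is bounded by $e^{\bar A(1+|y_1|+\ldots+|y_i|)}$ for some such $\bar A$. The marginal densities of $g$, their reciprocals and their derivatives up to order $k$ are tame. The same then holds for the conditional densities $g_i$ in
\begin{gather*}
F_i(s,y_1,\ldots,y_i)=\int_{-\infty}^{y_i}g_i(s,y_1,\ldots,y_{i-1},v)\pi_i(v)dv .
\end{gather*}
We claim that $\partial F_i/\pi_i(y_i)$ is tame for each partial derivative $\partial$ of order $1,\ldots,k$. If $\partial$ involves $y_i$, this holds because the derivatives of $\pi_i$ are polynomial multiples of $\pi_i$ inside its support. Otherwise $\int_\R\partial g_i\,\pi_i\,dv=0$. Up to sign, we may then integrate over the half-line that leads from $y_i$ away from the origin. There $\pi_i(y_i+z)\le\pi_i(y_i)e^{-z^2/2}$, and the claim follows.

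Since $\partial_{y_i}F_i=g_i\pi_i$, all quotients $\partial F_i/\partial_{y_i}F_i$ are tame. The solution $y_i$ of $F_i=U_i$ is a $C^k$ function of $s,y_1,\ldots,y_{i-1}$, and its derivatives are polynomials in these quotients. The chain rule and induction on $i$ complete the proof.
\end{proof}

\subsection{Rearranging the noise}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Let $T=nh$ and $\eps_0=\min(1,\eps_1/T)$, where $n$ will be chosen at the end. In this proof $c$ does not depend on $n$, while $c(n)$ may. Both are non-random and independent of $\vt$ and $x$.

\smallskip
\emph{Step 1: Splitting the noise.} Take $(S,L^0,W)$ as in (A3), and independent variables $\zeta_1,\zeta_2,\ldots$ with law $\gamma$. Step $l$ is the interval $((l-1)h,lh]$. Let $s_{lji}$ and $\Xi_{lji}$ be the increments of $S_i$ and $W_i\circ S_i$ over $(l-1)h+I_j$. Let $\varphi_{lji}(t)$ be the fraction of the increment $s_{lji}$ that has accrued by time $t$.

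Given $(S,L^0)$, the $\Xi_{lji}$ are independent centered normal variables with variances $s_{lji}$. They are uncorrelated with, and hence independent of, the processes $W_i\circ S_i-\sum_{l,j}\varphi_{lji}\Xi_{lji}$. Call step $l$ \emph{active} if $s_{lji}\ge\delta$ for all $j,i$. For each active step we replace $\Xi_{lji}$ by
\begin{gather*}
(1-\delta/s_{lji})^{1/2}\,\Xi_{lji}+\sqrt\delta\,\zeta_{lji},
\end{gather*}
where $\zeta_{lji}$ are the coordinates of $\zeta_l$. This does not change the law of the noise. We may therefore assume that
\begin{gather*}
L=w+\sum_{l\text{ active}}\varphi_l\zeta_l,
\end{gather*}
where $\varphi_l$ is a profile shifted to step $l$, and $w$ and the $\varphi_l$ are functions of $(S,L^0,W)$. An active step moves the state by a map $\Psi_l$ of the kind considered in Lemma \ref{lem:step}, with parameter $(u+\eps(l-1)h,\eps)$.

Call step $l$ \emph{free} if it is active and $\zeta_l\in\mathcal C_r$. Steps are free independently, with a common probability of at least $1-\beta$. Let $\sigma$ be the first free step. Let $\tau$ be the last active step among $1,\ldots,n$, with $\tau=0$ if there is none. Then $P(\sigma>j)\le\beta^j$ and $P(n-\tau\ge j)\le\beta^j$, so that
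\begin{gather}\label{eq:ends}
\norm{2^\sigma}_{4\bar p}+\lVert2^{n-\tau}\rVert_{4\bar p}\le c .
\end{gather}

Let $\I$ be the set of free steps before $\tau$. On $\{\I=\emptyset\}$ we put $\X(t,\vt,x)=\Phi_t(\vt,x,L)$. Steps 2 to 5 concern the event $\{\I\ne\emptyset\}$. Let $\G$ be generated by $(S,L^0,W)$, by $\I$, and by the $\zeta_l$ with $l<\tau$, $l\notin\I$. Given $\G$, the variables $\xi=(\zeta_l)_{l\in\I}$ and $\zeta_\tau$ are independent, with laws $\gamma_r^{\otimes\I}$ and $\gamma$. On $[0,T]$,
\begin{gather}\label{eq:split}
L=w^*+\sum_{l\in\I}\varphi_l\xi_l+\varphi_\tau\zeta_\tau
\end{gather}
with a $\G$-measurable path $w^*$. We have $|L|_T\in L^{\bar p}$ by \cite[Theorem 25.18]{Sato}, and hence $|w^*|_T\in L^{\bar p}$.

\smallskip
\emph{Step 2: A slowly moving reference point.} Let $Z(\vt,x,\xi)$ be the state at time $(\tau-1)h$. By Lemma \ref{lem:diss}, two solutions started at $x$ and $\bar x$, with any two values of $\xi$ in $\mathcal C_r^\I$, satisfy
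\begin{gather}\label{eq:diameter}
|\Delta((l-1)h)|\le c_3\big(1+e^{-\lambda_1lh}|x-\bar x|\big),\qquad1\le l\le\tau,
\end{gather}
where $c_3$ does not depend on $n$. Put $\rho=e^{-\lambda_1\tau h}$, let $\chi$ be a smooth probability density supported in the unit ball, and define
\begin{gather*}
a(\vt,x)=\int Z(\vt,x+y/\rho,0)\chi(y)dy .
\end{gather*}
Integration by parts gives $D_xa=-\rho\int[Z(\vt,x+y/\rho,0)-Z(\vt,x,0)]\nabla\chi(y)'dy$. So \eqref{eq:diameter} yields
\begin{gather}\label{eq:reference}
|Z(\vt,x,\xi)-a(\vt,x)|\le2c_3,\qquad|D_xa(\vt,x)|\le c\rho .
\end{gather}

\emph{Step 3: Definition of the field.} Let $H$ and $\Lambda$ be given by \eqref{eq:H} for the step $\tau$. Define $\eta$ by $\zeta_\tau=H(\vt,a,Z,\eta)$. Given $\G$, the pair $(\eta,\xi)$ has the density
\begin{gather*}
g(\vt,x;\eta,\xi)=\Lambda\big(\vt,a(\vt,x),Z(\vt,x,\xi),\eta\big)
\end{gather*}
with respect to $\gamma\otimes\gamma_r^{\otimes\I}$. We now draw this pair afresh. Take one new uniform vector $U$, common to all $(\vt,x)$. Let $(\hat\eta,\hat\xi)$ be the triangular rearrangement of $g(\vt,x;\cdot)$ at $U$, \emph{with the coordinates of $\eta$ placed first}. Put
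\begin{gather*}
\hat\zeta=H\big(\vt,a(\vt,x),Z(\vt,x,\hat\xi),\hat\eta\big).
\end{gather*}
Let $\X(\cdot,\vt,x)$ be the solution from $x$ driven by \eqref{eq:split} with $(\hat\xi,\hat\zeta)$ in place of $(\xi,\zeta_\tau)$. The two pairs have the same law given $\G$, which proves (a). By \eqref{eq:H},
\begin{gather}\label{eq:key}
\X(\tau h,\vt,x)=\Psi_\tau\big(\vt,a(\vt,x),\hat\eta\big).
\end{gather}
The variable $\hat\xi$, which may be very sensitive to $x$, does not appear here. By \eqref{eq:Lambda} and \eqref{eq:reference}, $|\log g|\le c(1+|\eta|)$. Hence, for every $A>0$,
\begin{gather}\label{eq:expmom}
E\big[e^{A|\hat\eta|}\mid\G\big]\le c_A,
\end{gather}
where $c_A$ does not depend on $n$.

\smallskip
\emph{Step 4: Smoothness.} Fix $(\vt_0,x_0)$ and put $\Gamma=1+|x_0|+|w^*|_T$. Near this point use the parameter $s=(\Gamma(\vt-\vt_0),x-x_0)$. By \eqref{eq:flow} and $1/\rho\le e^{\lambda_1T}$, we have $|a|\le c(n)\Gamma$, and the derivatives of $a$ and $Z$ in $(s,\xi)$ of orders $1,\ldots,k$ are bounded by $c(n)$. By \eqref{eq:Hder} and \eqref{eq:reference}, those of $H(\vt,a,Z,\eta)$ and $\log g$ in $(s,\eta,\xi)$ are bounded by $c(n)(1+|\eta|)^{k+1}$. So Lemma \ref{lem:KR} applies to $g$ with $A=c(n)$.

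It follows that $\hat\xi$ and $\hat\zeta$ are of class $C^k$ in $s$, with derivatives bounded by $e^{c(n)(1+|\hat\eta|)}$. Moreover, $\hat\xi$ is bounded and $|\hat\zeta|\le|\hat\eta|+c$. Using \eqref{eq:flow} once more, we get
\begin{gather*}
\sup_{t\le T}|D_\vt^iD_x^j\X(t,\vt_0,x_0)|\le\Gamma^ie^{c(n)(1+|\hat\eta|)},\qquad1\le i+j\le k .
\end{gather*}
Now (b) follows from \eqref{eq:expmom} and $|w^*|_T\in L^{\bar p}$. On $\{\I=\emptyset\}$ it follows directly from \eqref{eq:flow}.

\smallskip
\emph{Step 5: Loss of memory.} Fix $\vt$, let $\mu_x$ be the law of $Z(\vt,x,\xi)$ given $\G$, and let $|x-\bar x|\le1$. Given $\G$, the states at the times $lh$, $l<\tau$, form a Markov chain that is random only at free steps. Before step $\sigma$, the chains started at $x$ and $\bar x$ are deterministic and at distance at most $2^\sigma|x-\bar x|$. By Lemma \ref{lem:tv}, their laws after step $\sigma$ are at total variation distance at most $c2^\sigma|x-\bar x|$.

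By \eqref{eq:diameter}, the states that the two chains can reach at a given time form a set of diameter at most $2c_3$. Choose $l_0\in\N$ with $2c_3e^{-\lambda_1(l_0-1)h}\le1$. By Lemma \ref{lem:diss}, $l_0-1$ steps with common noise bring any two such states within distance $2c_1$. If the next step is free, Lemma \ref{lem:tv} shows that the $l_0$-step transition laws from the two states are at distance at most $1-\alpha$. By Dobrushin's inequality, such a group of steps multiplies the distance between the laws of the chains by at most $1-\alpha$. No step increases this distance. Thus
\begin{gather}\label{eq:tv}
d_{TV}(\mu_x,\mu_{\bar x})\le c\,2^\sigma(1-\alpha)^{M_n}|x-\bar x|,
\end{gather}
where $M_n$ is the number of free steps of the form $\sigma+jl_0<\tau$ with $j\ge1$.

Put $\omega_n=2^\sigma(\rho+(1-\alpha)^{M_n})$, which is $\G$-measurable on $\{\I\neq\emptyset\}$. The $\eta$-marginal of $g$ is
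\begin{gather*}
\bar g(x,\eta)=\int\Lambda\big(\vt,a(\vt,x),z,\eta\big)\mu_x(dz).
\end{gather*}
By \eqref{eq:Hder}, \eqref{eq:Lambda} and \eqref{eq:reference}, the functions $\bar g$, $1/\bar g$ and $|D_\eta\bar g|$ are bounded by $e^{c(1+|\eta|)}$, and
\begin{gather*}
|\bar g(x,\eta)-\bar g(\bar x,\eta)|\le e^{c(1+|\eta|)}\big(|a(\vt,x)-a(\vt,\bar x)|+d_{TV}(\mu_x,\mu_{\bar x})\big).
\end{gather*}
With \eqref{eq:reference} and \eqref{eq:tv} this gives $|D_x\bar g|\le\omega_ne^{c(1+|\eta|)}$.

Since $\eta$ was placed first, $\hat\eta$ is the rearrangement of $\bar g$. We apply Lemma \ref{lem:KR} to $\bar g$ with $k=1$ and the parameter $s=\omega_nx$. This time the dimension is $d$ and no constant depends on $n$. We obtain $|D_x\hat\eta|\le\omega_ne^{c(1+|\hat\eta|)}$. After time $\tau h$ the increments of the noise do not depend on $x$. Hence \eqref{eq:key} and \eqref{eq:reference} give
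\begin{gather}\label{eq:final}
|D_x\X(T,\vt,x)|\le2^{n-\tau}\omega_n\,e^{c(1+|\hat\eta|)} .
\end{gather}

\emph{Step 6: Choice of $n$.} On $\{\I=\emptyset\}$ define $\rho$, $M_n$ and $\omega_n$ by the same formulas. There $\sigma\ge\tau$ and $M_n=0$, so $|D_x\X(T,\vt,x)|\le2^n\le2^{n-\tau}\omega_n$. Combining this with \eqref{eq:final}, \eqref{eq:expmom}, \eqref{eq:ends} and H\"older's inequality, we find
\begin{gather*}
\sup_{\vt\in\Theta,\ x\in\R^d}\norm{D_x\X(T,\vt,x)}_{\bar p}\le c\,\big\lVert\rho+(1-\alpha)^{M_n}\big\rVert_{2\bar p}.
\end{gather*}
Almost surely every residue class modulo $l_0$ contains infinitely many free steps. So $\tau\to\infty$ and $M_n\to\infty$ as $n\to\infty$. The right side tends to zero by bounded convergence, and (c) holds for large $n$.
\end{proof}

\section{Examples and counterexamples}
\label{sec5}

\subsection{Admissible drifts and noises}
\label{sec5-1}
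Suppose that (A1) holds. If $q=1$, then (A2) holds with $Q_u=\mathbf 1_d$ whenever $z'D_xf(u,x)z\le-\kappa_0|z|^2$ for some $\kappa_0>0$, all $u,z$ and all $x$ outside a fixed ball. This is seen by integrating along the segment from $y$ to $x$. Inside the ball the vector field is arbitrary.

For general $q$, let $b(u,x)=A(u)x+\mathbf ef_0(u,x)$, where $f_0$ is bounded and the bounded companion matrices $A(u)$ have all eigenvalues in $\{\mathfrak{Re}\,z\le-\kappa_0\}$. Then (A2) holds with $Q_u=\int_0^\infty e^{tA(u)'}e^{tA(u)}dt$. This gives time-varying CARMA models with a bounded non-linearity of any size. The matrices $A(u)$ need not commute, as they must in the explicit criteria of \cite[Corollary 5.13]{SS2021}.

\begin{Proposition}\label{prop:noise}
A L\'evy process has a representation as in (A3) in each of the following cases.
\begin{enumerate}[label={(\alph*)}]
\item Its Gaussian covariance matrix is positive definite.
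\item Its L\'evy measure $\nu$ dominates $g(x)dx$, where $g$ is continuous on $\R^m\setminus\{0\}$, $\int g=\infty$ and $g(x)\ge e^{-A(1+|x|^2)}$ for some $A>0$.
\end{enumerate}
\end{Proposition}
\begin{proof}
In case (a), take $S_i(t)=ct$ with a small $c$. In case (b), choose continuous functions $0\le\psi_j\le g/2$ with $\int\psi_j\ge1$ and with disjoint compact supports in $\{0<|x|<1\}$. Let $\phi_s$ be the centered normal density with covariance $s\mathbf 1_m$. For small enough $s_j>0$,
\begin{gather*}
\psi_j*\phi_{s_j}(x)\le\psi_j(x)+2^{-j-1}e^{-A(1+|x|^2)}\quad\text{for all }x,\qquad s_j\textstyle\int\psi_j\le2^{-j}.
\end{gather*}
For $|x|\le2$ this uses uniform convergence, and for $|x|>2$ the normal tail. Hence $\nu_1=\sum_j\psi_j*\phi_{s_j}(x)dx$ satisfies $\nu_1\le\nu$.

Let $(S_1,L^1)$ be a pure-jump L\'evy process with L\'evy measure $\sum_j\delta_{s_j}\otimes\psi_j(x)dx$, where $\delta_s$ is the point mass at $s$ and $S_1$ is a subordinator without drift. It has infinite activity, so $S_1$ is strictly increasing. The process $W\circ S_1+L^1$ has L\'evy measure $\nu_1$ and no Gaussian part. Adding an independent L\'evy process with L\'evy measure $\nu-\nu_1$ and suitable drift and Gaussian part gives the required law.
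\end{proof}

For $m=1$, case (b) includes the normal inverse Gaussian and variance gamma processes, and the stable and tempered stable processes of infinite activity with jumps of both signs. Vectors of independent processes of these kinds also have the representation. The moment condition in (A3) has to be imposed separately.

\subsection{Non-anticipating couplings}
The construction of Section \ref{sec4} looks ahead in time. This cannot be avoided. For $a>0$ let $g_a$ be smooth, with $g_a(x)=ax$ on $[-2,2]$ and $g_a(x)=-x$ for $|x|\ge3$. Take $m=q=1$, $B=C=1$, $L=W$ and $f(u,x)=g_a(x)+\sin(u-1)$. Assumption \ref{ass} holds for all $k$ and $p$.

We call a coupling of frozen processes \emph{non-anticipating} if they are adapted to a common filtration $(\mathcal F_t)$ such that, for each of them and each $t$, the increments of its driving Brownian motion after $t$ are independent of $\mathcal F_t$. Common-noise and reflection couplings are of this kind.

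\begin{Proposition}\label{prop:adapted}
In this model, every non-anticipating coupling satisfies
\begin{gather*}
\lVert\tilde Y_{1+s}(0)-\tilde Y_1(0)\rVert_p^p\ge c\,s^{1+\pi^2/(8a)},\qquad0<s\le1,
\end{gather*}
where $c>0$ depends only on $p$ and $g_a$. It therefore violates \eqref{LS} if $p>1+\pi^2/(8a)$, for instance if $a=p=2$.
\end{Proposition}
\begin{proof}
We first reduce to common noise, by the argument behind its optimality among adapted couplings of scalar diffusions \cite{BKR2022,BT2019}. Let $\phi_t$ and $\bar\phi_t$ be the flows frozen at $1$ and $1+s$, driven by the same Brownian motion. Both are increasing. Let $F$ be smooth and convex, with $F=0$ on $(-\infty,1/2]$, $F(1)>0$, $F'\le1$ and $F''$ compactly supported. Then $F(z)\le2^{p-1}|z|^p$.

The function $V(t,x,y)=EF(\bar\phi_t(y)-\phi_t(x))$ solves the backward equation of the common-noise pair, and $V_{xy}=-E[F''\,\partial_y\bar\phi_t\,\partial_x\phi_t]\le0$. Let $\varrho_t\le1$ be the covariation density of the two Brownian motions in the given coupling. By It\^o's formula, $V(-t,\tilde Y_1(t),\tilde Y_{1+s}(t))$ has drift $(\varrho_t-1)V_{xy}\ge0$ for $t\le0$. The first spatial derivatives of $V$ are bounded on bounded time intervals. Hence, for $R>0$,
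\begin{gather*}
EF\big(\tilde Y_{1+s}(0)-\tilde Y_1(0)\big)\ge EV\big(R,\tilde Y_1(-R),\tilde Y_{1+s}(-R)\big).
\end{gather*}
By monotonicity and Theorem \ref{thm:block},
\begin{gather*}
|V(R,x,y)-V(R,x,x)|\le|E\bar\phi_R(y)-E\bar\phi_R(x)|\le ce^{-\lambda R}|x-y| .
\end{gather*}
So it suffices to bound $P(\Delta_R\ge1)$ from below for large $R$. Here $\Delta_t=\bar\phi_t(Z)-\phi_t(Z)\ge0$, and $Z$ is independent of the flows and has the law of $\tilde Y_1(0)$.

While $|\phi_t(Z)|\le1$ and $\Delta_t\le1$, we have $\dot\Delta_t=a\Delta_t+\sin s$. Thus $\Delta_R\ge1$ if $\phi_t(Z)$ stays in $[-1,1]$ during the last $t_*=a^{-1}\log(1+a/\sin s)$ units of time. On $[-1,1]$, the function $\psi(x)=e^{-ax^2}\cos(\pi x/2)$ satisfies $\frac12\psi''+ax\psi'\ge-(a+\pi^2/8)\psi$, and it vanishes at the endpoints. By optional stopping and stationarity, the event has probability at least $e^{-(a+\pi^2/8)t_*}E[\psi(Z);|Z|<1]$. As $Z$ has a positive density, this is at least $cs^{1+\pi^2/(8a)}$.
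\end{proof}

\subsection{Noise of finite activity}
The clocks in (A3) cannot be allowed to be merely non-decreasing. Let $m=2$, $q=1$, $C=\mathbf 1_2$, $B=(0,1)'$ and $L=W\circ S$, where $S$ is a Poisson process of rate one.

\begin{Proposition}\label{prop:finite}
For this noise there are a drift satisfying (A1) with $k=1$ and (A2), and global solutions, such that no versions of the processes $Y_N$, $N$ large, have a locally stationary approximation for $p=1$.
\end{Proposition}
\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $\psi$ be smooth, odd and compactly supported, with $\psi(x)=x$ on $[-2,2]$. Let $v\ge0$ be of class $C^2$ and supported in $[1,3]$, with $v(u)=(u-1)^3$ on $[1,2]$. With $g_1$ as above, put
\begin{gather*}
f(u,y,z)=\big(g_1(y),\ 18(2\chi(y)\psi(z)-z)+v(u)\big),\qquad(y,z)\in\R^2 .
\end{gather*}
This is a bounded perturbation of a stable linear drift. So (A2) holds and solutions stay bounded in $L^1$.

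Without the term $v$, the equation is symmetric under $z\mapsto-z$. Krylov--Bogolyubov averaging from the origin gives a stationary integrable solution $\bar X$ of that equation with $E\bar X_2=0$. Let $X$ agree with $\bar X$ up to time $N$ and then solve \eqref{eq:intro} with the same noise. It is a global solution, $X_1=\bar X_1$, and $\Delta=X_2-\bar X_2\ge0$. Thus $EY_N(1)=0$ and $EY_N(t)=E\Delta(Nt)$.

Fix $0<s\le1/2$, put $t_*=1+\frac1{18}\log(1+18s^{-3})$ and $R=N(1+2s)$, and let $Ns\ge2t_*+1$. Consider the event that $L$ jumps exactly once in $(R-2t_*-1,R]$, that it does so before $R-2t_*$, and that the jump takes $\bar X$ into
\begin{gather*}
[e^{-t_*},2e^{-t_*}]\times[-e^{-54},e^{-54}].
\end{gather*}
The jumps are standard normal and $\bar X$ is stationary, so this event has probability at least $ce^{-3t_*}\ge c\sqrt s$.

On this event, $X_1\le1$ for $t_*-1$ units of time after the jump, and during that time $|\bar X_2|$ decays at rate $18$. It then grows at rate at most $18$ for at most $t_*+2$ units, so $|\bar X_2|\le1$ up to time $R$. During the last $t_*-1$ units we have $X_1\ge2$, and hence $\dot\Delta\ge18\Delta+s^3$ whenever $\Delta\le1$. It follows that $\Delta(R)\ge1$.

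Thus $EY_N(1+2s)-EY_N(1)\ge c\sqrt s$ for all large $N$. Under \eqref{LS} this difference would be $O(s+1/N)$, which is impossible for small $s$.
\end{proof}

\subsection{State-dependent noise}
Finally, smooth transition densities and fast mixing alone do not imply \eqref{LS}. Consider an oscillation with frequency $u$ and noisy phase,
\begin{gather*}
\tilde X_u(t)=\exp\big(i(2\pi U+ut+W(t))\big),
\end{gather*}
where $U$ is uniform on $[0,1]$ and independent of $W$. It solves $dX=(iu-\frac12)Xdt+iXdW$. On the circle it is uniformly ergodic, and its transition densities are positive and smooth in all variables, including $u$.

\begin{Proposition}\label{prop:circle}
For $p>1$, no family of processes with these laws satisfies $\sup_t\lVert\tilde X_u(t)-\tilde X_v(t)\rVert_p\le A|u-v|$ for all $u,v>0$ with a finite $A$.
\end{Proposition}
\begin{proof}
Suppose that such a family exists. We may assume $p\le2$. Fix $u,t>0$ and $n\in\N$. Let $\Delta_l^v\in\R/2\pi\Z$ be the increment of the angle of $\tilde X_v$ over $[(l-1)t/n,lt/n]$. Let $\eta_l\in(-\pi,\pi]$ be the angle from $\tilde X_u(lt/n)$ to $\tilde X_{u+s}(lt/n)$. Then $\Delta_l^{u+s}=\Delta_l^u+\eta_l-\eta_{l-1}$ and $\norm{\eta_l}_p\le2As$. In particular $E\eta_l^2=o(s)$ as $s\downarrow0$.

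Let $\psi$ be smooth and $2\pi$-periodic with $\psi(x)=x$ on $[-1,1]$. By Taylor's formula,
\begin{gather*}
\sum_{l=1}^nE\big[\psi(\Delta_l^{u+s})-\psi(\Delta_l^u)\big]=E[\eta_n-\eta_0]+\sum_{l=1}^nE\big[(\psi'(\Delta_l^u)-1)(\eta_l-\eta_{l-1})\big]+o(s).
\end{gather*}
The left side equals $stE\psi'(\Delta_1^u)+o(s)$. H\"older's inequality therefore gives
\begin{gather*}
tE\psi'(\Delta_1^u)\le4A\big(1+n\norm{\psi'(\Delta_1^u)-1}_{p/(p-1)}\big).
\end{gather*}
The last norm decays exponentially in $n$. Letting $n\to\infty$ yields $t\le4A$ for every $t$, a contradiction.
\end{proof}

\begin{Remark}
The function $G$ of Theorem \ref{thm:main} depends on $k$ and $p$, and we have not tracked the size of the constants. Our proof does not cover drifts of superlinear growth, uniformly elliptic state-dependent noise, or noise with increasing paths.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{BKR2022} Backhoff-Veraguas, J., K\"allblad, S., and Robinson, B.~A. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243.
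\bibitem{BDW2020} Bardet, J.-M., Doukhan, P., and Wintenberger, O. Contrast estimation of general locally stationary processes using coupling. arXiv:2005.07397.
\bibitem{BT2019} Bion-Nadal, J., and Talay, D. On a Wasserstein-type distance between solutions to stochastic differential equations. \emph{Ann. Appl. Probab. 29} (2019), 1609--1639.
\bibitem{BSS2021} Bitter, A., Stelzer, R., and Str\"oh, B. Continuous-time locally stationary time series models. arXiv:2104.13796.
\bibitem{D1997} Dahlhaus, R. Fitting time series models to nonstationary processes. \emph{Ann. Statist. 25} (1997), 1--37.
\bibitem{DRW2019} Dahlhaus, R., Richter, S., and Wu, W.~B. Towards a general theory for nonlinear locally stationary processes. \emph{Bernoulli 25} (2019), 1013--1044. Numbering as in arXiv:1704.02860.
\bibitem{DS2006} Dahlhaus, R., and Subba Rao, S. Statistical inference for time-varying ARCH processes. \emph{Ann. Statist. 34} (2006), 1075--1114.
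\bibitem{DF1999} Diaconis, P., and Freedman, D. Iterated random functions. \emph{SIAM Rev. 41} (1999), 45--76.
\bibitem{E2016} Eberle, A. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields 166} (2016), 851--886.
\bibitem{K1957} Knothe, H. Contributions to the theory of convex bodies. \emph{Michigan Math. J. 4} (1957), 39--52.
\bibitem{KL2012} Koo, B., and Linton, O. Estimation of semiparametric locally stationary diffusion models. \emph{J. Econometrics 170} (2012), 210--233.
\bibitem{LW2016} Luo, D., and Wang, J. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. \emph{Math. Nachr. 289} (2016), 1909--1926.
\bibitem{M2023} Monmarch\'e, P. Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity. arXiv:2201.07523.
\bibitem{M2026} Monmarch\'e, P. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.
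\bibitem{R1952} Rosenblatt, M. Remarks on a multivariate transformation. \emph{Ann. Math. Statist. 23} (1952), 470--472.
\bibitem{Sato} Sato, K. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{SS2021} Stelzer, R., and Str\"oh, B. Asymptotics of time-varying processes in continuous-time using locally stationary approximations. arXiv:2105.00223.
\bibitem{S2021} Str\"oh, B. Statistical inference for continuous-time locally stationary processes using stationary approximations. arXiv:2105.04390.
\bibitem{T2019} Truquet, L. Local stationarity and time-inhomogeneous Markov chains. \emph{Ann. Statist. 47} (2019), 2023--2050.
\bibitem{T2020} Truquet, L. A perturbation analysis of some Markov chains models with time-varying parameters. arXiv:1706.03214.
\bibitem{U2026} Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. Preprint, arXiv:2612.47142.
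\bibitem{V2012} Vogt, M. Nonparametric regression for locally stationary time series. \emph{Ann. Statist. 40} (2012), 2601--2633.
\bibitem{WS2004} Wu, W.~B., and Shao, X. Limit theorems for iterated random functions. \emph{J. Appl. Probab. 41} (2004), 425--436.
\bibitem{ZW2009} Zhou, Z., and Wu, W.~B. Local linear quantile estimation for nonstationary time series. \emph{Ann. Statist. 37} (2009), 2696--2729.
\end{thebibliography}

\end{document}
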